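\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\bm{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On the bias-variance trade off in infinite dimensional linear regression with unknown Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In functional linear regression, least square estimation on a sub-space is in general biased, both for the slope and for its projection. We study how much of this bias any estimator can remove, when curves and errors are Gaussian and the covariance is unknown. For classes defined by a set of admissible eigenvalues and a source condition, with no bound on the rank, we compute exactly the smallest worst-case bias among estimators with locally bounded second moment. With $n$ curves, it is the error of the best residual polynomial of degree $n$. For eigenvalues at most $j^{-r}$, $r>1$, and a source condition of order $s>0$, we find up to constants the smallest worst-case bias compatible with each bound on the variance. The trade off given by principal components is optimal up to order $n$ components. Past this point, dividing the bias by $m^{2s}$ multiplies the variance by a factor exponential in $m$, until the bias stops at order $n^{-(r+2)s}$. As a consequence, we obtain the best rate that averaging of local estimators can attain.
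\end{abstract}

\noindent
\textbf{Keywords:} Functional Regression, Bias-variance trade off, Functional Principal Component Analysis, Information inequalities

\section{Introduction}

Many regression problems have a curve as covariate and a number as response. Typical examples are a spectrum used to determine a concentration, or a temperature profile used to explain annual rainfall (see \cite{RS}). The usual model is
\begin{equation}\label{eq:model}
y_i=\int_T x_i(t)\beta(t)\,dt+\epsilon_i,\qquad i=1,..,n,
\end{equation}
and $\beta$ is estimated by least squares on a finite sub-space or by another form of regularization. Optimal rates for the mean square error are well understood (see, among others, \cite{HH,BM}).

Ghiglietti, Ieva, Paganoni and Aletti \cite{GIPA} consider bias and variance separately. They observe that the least square estimator on a sub-space $D$ is in general biased even for the projection $\beta^D$ of $\beta$ on $D$. They also argue that, without information on $\beta$, functional principal components (FPCA) give the best bias-variance trade off among sub-spaces. This raises two questions. How much of the bias is unavoidable, whatever the estimator? And is the trade off of FPCA the best one among all estimators?

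Lower bounds on the trade off are known for white noise and related models \cite{Low,DS}. There, a large enough variance typically makes the bias as small as desired, and the same is true in \eqref{eq:model} when the covariance $\Gamma$ of the curves is known. In finite dimension, unbiased estimators can be obtained by changing the sampling scheme \cite{DWH}. For unknown covariance and dimension larger than $n$, the closest works concern minimax risks: see \cite{VG,KV} for the explained variance, and \cite{Lu} for linear functionals when the covariance is well conditioned and the dimension is proportional to $n$. To our knowledge, neither the smallest bias nor the trade off has been determined in this situation.

In this work we answer both questions for Gaussian curves and errors, in the worst case over standard classes. First, let the non-zero eigenvalues of $\Gamma$ lie in a bounded set $K$, with no bound on their number, and let $\beta=\omega(\Gamma)u$ with $\omega$ bounded and $\|u\|\le1$. Among estimators with locally bounded second moment, the smallest bias for $\beta^D$ is exactly
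\[
\min_{\deg q\le n,\ q(0)=1}\ \sup_{t\in K}\ \omega(t)|q(t)|,
\]
for every $D\neq\{0\}$ (Theorem~\ref{thm:exact}). This quantity is familiar as the error of the best polynomial iteration for a linear equation \cite{Nem}.

Second, let $\lambda_j\le j^{-r}$ and $\beta=\Gamma^su$. Allow an estimator the variance that corresponds to $k$ principal components. Its smallest bias is then of order
\[
k^{-rs}\quad\text{if }k\le n,\qquad\qquad
n^{-rs}\,\min\{n,\log(ek/n)\}^{-2s}\quad\text{if }k\ge n
\]
(Theorem~\ref{thm:frontier}). Large variances matter when many independent estimates are averaged. For such schemes, sufficient conditions and limits are known for particular local estimators \cite{ZDW,SC}. We obtain the best rate over all local estimators (Corollary~\ref{cor:avg}).

Polynomial approximation governs the bias in binomial models, where every expectation is a polynomial \cite{Pan}. Its dual form, moment matching, is a standard tool for lower bounds \cite{LNS}. Gaussian expectations are not polynomial in $\Gamma$. Our argument rests on the fact that the law of the inner products of $n$ curves is nevertheless polynomial, of degree $n$, in a double eigenvalue that is \emph{removed} from $\Gamma$. We combine this with an averaging of van Trees type \cite{GL}. The upper bounds use the chain U-statistics of \cite{RLTV,KV}, after a random preconditioning in the spirit of \cite{RT}.

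Section~\ref{sec:model} gives the setting. Section~\ref{sec:exact} contains an information inequality and the exact value of the smallest bias, and Section~\ref{sec:frontier} deals with the trade off. Three auxiliary lemmas are proved in Appendixes~\ref{app:adj}, \ref{app:U} and~\ref{app:prec}.

\section{Model setting and estimation of the projected slope}\label{sec:model}

Let $T$ be a compact interval. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(T)$, $\|\cdot\|$ also for operator norms, and $|\cdot|$ for Euclidean norms. Throughout the paper, $x_1,..,x_n$ are i.i.d.\ centered Gaussian elements of $L^2(T)$. Their covariance $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\psi_j$, and $S$ is the closure of its range. The errors are i.i.d.\ $\mathcal N(0,\sigma^2)$, independent of the curves, with $\sigma>0$ fixed.

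Only the component of $\beta$ in $S$ is identifiable. Given a bounded positive function $\omega$, we assume the source condition
\begin{equation}\label{eq:source}
\beta=\omega(\Gamma)u,\qquad u\in S,\quad \|u\|\le1,
\end{equation}
and we consider two classes of pairs $(\Gamma,\beta)$:
\begin{itemize}
\item[(1)] $\mathcal A(K,\omega)$, for a non-empty bounded $K\subset(0,\infty)$: the non-zero eigenvalues belong to $K$, and \eqref{eq:source} holds;
\item[(2)] $\mathcal C(r,s)$, for $r>1$ and $s>0$: $\lambda_j\le j^{-r}$ for all $j$, and \eqref{eq:source} holds with $\omega(t)=t^s$.
\end{itemize}
No relation is assumed between the $\psi_j$ and any given basis.

Fix a closed sub-space $D$ of dimension $d\in\{1,2,..,\infty\}$. The target is the orthogonal projection $\beta^D$, so that $D=L^2(T)$ corresponds to the whole slope. An estimator $\widehat\beta$ is a measurable function of the sample with values in $D$. It may depend on $\sigma$ and on the class. Its bias and variance on a class are
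\[
B=\sup_{(\Gamma,\beta)}\|\E[\widehat\beta]-\beta^D\|,\qquad
V=\sup_{(\Gamma,\beta)}\E\|\widehat\beta-\E[\widehat\beta]\|^2 .
\]
Randomization is useless, since averaging it out preserves $B$ and does not increase $V$. We say that $\widehat\beta$ has \emph{locally bounded second moment} if $\E\|\widehat\beta\|^2$ is bounded on each part of the class on which $\tr\Gamma$ is bounded.

\subsection{Least square estimation on principal components}\label{sec:fpca}

We measure variances on $\mathcal C(r,s)$ on the scale
\begin{equation}\label{eq:Vk}
V_k:=\frac{(d\wedge k)\,k^r}{n},\qquad k\in[1,\infty).
\end{equation}
To see its meaning, consider least squares on the span of the $\psi_j$ with $\lambda_j\ge k^{-r}$, whose number is $k'\le k$. The omitted scores are independent of the retained ones, so the bias is at most $k^{-rs}$. For $k\le n/4$, the mean of the inverse Wishart law shows that the coefficients have covariance at most $(1+\sigma^2)(n-k'-1)^{-1}\mathrm{diag}(\lambda_j^{-1})$. After projection on $D$,
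\begin{equation}\label{eq:fpca}
B\le k^{-rs},\qquad V\le 3(1+\sigma^2)V_k .
\end{equation}

\begin{rem}\label{rem:known}
When $\Gamma$ is known, \eqref{eq:fpca} can be attained for every $k\ge1$, however large. It suffices to estimate $\langle\beta,\psi_j\rangle$ by $(n\lambda_j)^{-1}\sum_iy_i\langle x_i,\psi_j\rangle$ for $j\le k'$.
\end{rem}

\section{Properties of arbitrary estimators under unknown covariance}\label{sec:exact}

\subsection{An information inequality}

Fix integers $1\le m\le n$ and $1\le d_0\le d$, and distinct points $t_0,..,t_m\in(0,\Lambda]$. The Lagrange weights $w_j=\prod_{i\ne j}t_i/(t_i-t_j)$ satisfy
\begin{equation}\label{eq:lagrange}
\sum_{j=0}^m w_jq(t_j)=q(0)\qquad\text{for every polynomial $q$ of degree at most }m.
\end{equation}
Take positive numbers $a_0,..,a_m,a_*$ with sum one, and put $\omega_j=\omega(t_j)$ and $c_j=w_j/(a_j\omega_j)$. Take positive integers $M_0,..,M_m$ and
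\[
p\ \ge\ (m+2)d_0+2\sum_{j}(M_j+1)+16n .
\]
Let $\varphi_1,..,\varphi_{d_0}\in D$ be orthonormal, and let $H_0\subset L^2(T)$ be a sub-space of dimension $p$ containing them. Call $\mathcal P_0$ the class of pairs with $S=H_0$, non-zero eigenvalues in $\{t_0,..,t_m,\Lambda\}$, and $\beta$ as in \eqref{eq:source}.

\begin{prop}\label{prop:info}
If an estimator has finite bias $B$ and variance $V$ on $\mathcal P_0$, then for every $\delta\in(0,1/2)$
\begin{equation}\label{eq:info}
1\ \le\ B\left(\frac{\max_j|c_j|}{1-2\delta}+\frac2\delta\sum_j\frac{|c_j|}{M_j}\right)
+\ind_{\{m<n\}}\,\frac{4\sum_j|w_j|}{2^m}\left(\frac{n\Lambda(V+B^2)}{\sigma^2a_*d_0}\right)^{1/2}.
\end{equation}
\end{prop}

For $m=n$ the variance does not appear in \eqref{eq:info}.

\begin{proof}
\textit{Step 1: reduction to inner products.}
Put $\theta=(\langle\beta,\varphi_i\rangle)_{i\le d_0}$. Let $O$ be an orthogonal map of $H_0$ that fixes every $\varphi_i$. Then $(Ox_i,y_i)_{i\le n}$ is a sample from $(O\Gamma O^*,O\beta)\in\mathcal P_0$, which has the same $\theta$. Evaluate $(\langle\widehat\beta,\varphi_i\rangle)_{i\le d_0}$ on this sample and average over $O$ with respect to Haar measure. By Fubini's theorem and Jensen's inequality, the resulting $\widehat\theta$ satisfies
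\begin{equation}\label{eq:sym}
|\E[\widehat\theta]-\theta|\le B,\qquad \E|\widehat\theta-\theta|^2\le V+B^2\qquad\text{on }\mathcal P_0 .
\end{equation}
Being invariant, $\widehat\theta$ is a function of the maximal invariant $(W,A_1,..,A_{d_0},\bm y)$. Here $W=(\langle x_l,x_{l'}\rangle)_{l,l'\le n}$, $A_i=(\langle x_l,\varphi_i\rangle)_{l\le n}$, and $\bm y$ is the vector of responses.

\smallskip
\textit{Step 2: a family of models.}
Let $\nu=(\nu_0,..,\nu_m)$ be integers with $1\le\nu_j\le M_j+1$. Split $H_0$ into blocks of dimensions $p_j=d_0+2\nu_j$, $j=0,..,m$, and a last block of dimension $p_*=p-\sum_jp_j\ge d_0+16n$. More precisely, choose an orthonormal basis $\{\psi_{j,l}:j\in\{0,..,m,*\},\,l\le p_j\}$ of $H_0$, depending only on $\nu$, such that
\[
\varphi_i=\sum_{j\in\{0,..,m,*\}}\sqrt{a_j}\,\psi_{j,i},\qquad i\le d_0 .
\]
This is possible because the right-hand sides are orthonormal for any such basis. Let $\Gamma$ have eigenvalue $t_j$ on block $j$, with $t_*=\Lambda$. For $\rho_0,..,\rho_m$ in the open unit ball of $\mathbb R^{d_0}$, set
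\[
\beta=\sum_{j=0}^m\omega_j\sqrt{a_j}\Big(\sum_{i\le d_0}\rho_{ji}\psi_{j,i}+\sqrt{1-|\rho_j|^2}\,\psi_{j,d_0+1}\Big).
\]
This pair belongs to $\mathcal P_0$, and $\theta=\sum_ja_j\omega_j\rho_j$ does not depend on $\nu$. We write $\E_{\nu,\rho}$ for the expectation. For fixed $\nu$, the likelihood ratio with respect to a given $\rho$ is a smooth $L^2$-valued function near that $\rho$. Hence expectations of square integrable statistics are smooth in $\rho$, and their derivatives are obtained by integrating against the score.

\smallskip
\textit{Step 3: removing a double eigenvalue.}
For a positive definite $n\times n$ matrix $G$ and vectors $u_1,..,u_{d_0},v\in\mathbb R^n$, let
\[
F=\exp\Big(-\tfrac12\tr(GW)+\sum_iu_i^TA_i+v^T\bm y\Big),\qquad R_j=(I+t_jG)^{-1}.
\]
The vectors $z_{j,l}=t_j^{-1/2}(\langle x_1,\psi_{j,l}\rangle,..,\langle x_n,\psi_{j,l}\rangle)^T$ are independent and standard normal, and $F$ factorizes over them and over the error vector $\bm\epsilon$. With the convention $\omega_*=0$, Gaussian integration gives
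\begin{multline}\label{eq:laplace}
\E_{\nu,\rho}[F]=e^{\sigma^2|v|^2/2}\prod_{j\in\{0,..,m,*\}}(\det R_j)^{p_j/2}\\
\times\exp\Big\{\frac{a_jt_j}2\Big(\sum_iu_i^TR_ju_i+2\omega_j\sum_i\rho_{ji}v^TR_ju_i+\omega_j^2v^TR_jv\Big)\Big\}.
\end{multline}
Suppose that all $\nu_j\ge2$, and let $\nu^j$ be $\nu$ with $\nu_j$ decreased by one. Passing from $\nu$ to $\nu^j$ moves two dimensions from block $j$ to the last block, and so multiplies \eqref{eq:laplace} by $\det R_*/\det R_j$. Put $Q=R_*-I$ and $\zeta_j=1-t_j/\Lambda\in[0,1)$. These matrices commute, and $R_j^{-1}R_*=I+\zeta_jQ$. Therefore
\begin{equation}\label{eq:remove}
\frac{\partial}{\partial\rho_{ji}}\E_{\nu^j,\rho}[F]
=a_j\omega_jt_j\;v^T\adj(I+\zeta_jQ)R_*u_i\;\E_{\nu,\rho}[F],
\end{equation}
where $\adj$ is the adjugate matrix, which is a polynomial of degree at most $n-1$ in $\zeta_j$.

Now weight the law with parameters $(\nu,\rho)$ by $F/\E_{\nu,\rho}[F]$. The vectors $z_{j,l}$ and $\bm\epsilon$ remain independent, and $\bm\epsilon$ has mean $\sigma^2v$. For $i\le d_0$ the vector $z_{*,i}$ has mean $\sqrt{\Lambda a_*}\,R_*u_i$, while $z_{*,l}\sim\mathcal N(0,I+Q)$ for $l>d_0$. With the maps $\Psi_h$ of Lemma~\ref{lem:adj}, define
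\[
\Xi_i=\frac1{\sigma^2\sqrt{\Lambda a_*}}\sum_{h=0}^{n-1}\Big(\sum_{j=0}^mw_jt_j\zeta_j^h\Big)\,
\bm\epsilon^T\Psi_h(z_{*,i},z_{*,d_0+1},..,z_{*,d_0+16n}).
\]
This variable does not depend on $(G,u_1,..,u_{d_0},v)$. By Lemma~\ref{lem:adj}(i) and \eqref{eq:remove},
\begin{equation}\label{eq:identity}
\sum_{j=0}^mc_j\frac{\partial}{\partial\rho_{ji}}\E_{\nu^j,\rho}[F]=\E_{\nu,\rho}[F\,\Xi_i].
\end{equation}
Both sides are Laplace transforms of finite signed measures on the range of the maximal invariant, and they converge and agree on an open set. The two measures therefore coincide, and \eqref{eq:identity} holds with $\widehat\theta_i$ in place of $F$.

By \eqref{eq:lagrange}, the terms of $\Xi_i$ with $h<m$ vanish. Hence $\E_{\nu,\rho}[\Xi_i]=0$ and, by Lemma~\ref{lem:adj}(ii),
\[
(\E_{\nu,\rho}[\Xi_i^2])^{1/2}\ \le\ \chi:=\ind_{\{m<n\}}\frac{4\sum_j|w_j|}{2^m}\Big(\frac{n\Lambda}{\sigma^2a_*}\Big)^{1/2}.
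\]
Let $b(\nu,\rho)=\E_{\nu,\rho}[\widehat\theta]-\theta$. We sum over $i$, and use $\sum_jc_ja_j\omega_j=1$, \eqref{eq:sym} and the Cauchy-Schwarz inequality. This gives
\begin{equation}\label{eq:div}
d_0+\sum_jc_j\dv_{\rho_j}b(\nu^j,\rho)\ \le\ \chi\sqrt{d_0(V+B^2)} .
\end{equation}

\smallskip
\textit{Step 4: averaging.}
Let the $\nu_j$ be independent and uniform on $\{2,..,M_j+1\}$. Call $\bar b(\rho)$ and $\bar b_j(\rho)$ the means of $b(\nu,\rho)$ and $b(\nu^j,\rho)$. Then $|\bar b|\le B$ and $|\bar b_j-\bar b|\le2B/M_j$.

Next put $\rho_j=c_j\tau+\xi_j$, where $\tau,\xi_0,..,\xi_m$ are independent and uniform on centered balls of $\mathbb R^{d_0}$. The radius is $(1-2\delta)/\max_j|c_j|$ for $\tau$ and $\delta$ for each $\xi_j$, so that $|\rho_j|\le1-\delta$. We have
\[
\sum_jc_j\dv_{\rho_j}\bar b_j=\dv_\tau\bar b+\sum_jc_j\dv_{\xi_j}(\bar b_j-\bar b).
\]
By the divergence theorem, the mean divergence of a field $f$ on a ball of radius $\varrho$ is at most $d_0\sup|f|/\varrho$ in absolute value. Averaging \eqref{eq:div} and dividing by $d_0$ gives \eqref{eq:info}.
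\end{proof}

\subsection{Characterization of the smallest bias}

\begin{thm}\label{thm:exact}
For every $n\ge1$ and every $D\ne\{0\}$, the smallest bias on $\mathcal A(K,\omega)$, among estimators with locally bounded second moment, is
\[
e_n(K,\omega):=\min_{\deg q\le n,\ q(0)=1}\ \sup_{t\in K}\ \omega(t)|q(t)| .
\]
If $q(t)=\sum_hq_ht^h$ attains this minimum, an optimal estimator is the projection on $D$ of
\begin{equation}\label{eq:chain}
-\sum_{h=1}^nq_h\;x_1\langle x_1,x_2\rangle\cdots\langle x_{h-1},x_h\rangle\,y_h .
\end{equation}
\end{thm}

\begin{proof}
By independence, \eqref{eq:chain} has mean $\beta-q(\Gamma)\beta$, so its bias is at most $\sup_K\omega|q|$. Its second moment is bounded when $\tr\Gamma$ is. If $K$ has at most $n$ points, then $e_n=0$ and the proof is complete.

Otherwise take $m=n$, distinct $t_0,..,t_n\in K$, $\Lambda=\max_jt_j$ and $d_0=1$. Put $\gamma=(\sum_j|w_j|/\omega_j)^{-1}$ and $a_j=(1-a_*)\gamma|w_j|/\omega_j$, so that $|c_j|=\{(1-a_*)\gamma\}^{-1}$ for all $j$. Every class $\mathcal P_0$ is contained in $\mathcal A(K,\omega)$ and has bounded trace, so Proposition~\ref{prop:info} applies. Let all $M_j\to\infty$, and then $\delta,a_*\to0$. We obtain $B\ge\gamma$.

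Let $\gamma^*$ be the supremum of $\gamma$ over all choices of the points. For $t\in K$, consider the closed convex set $\{q:\omega(t)|q(t)|\le\gamma^*\}$ in the $n$-dimensional affine space of admissible polynomials. Any $n+1$ of these sets intersect, because the polynomial with $q(t_j)=\gamma\,\mathrm{sign}(w_j)/\omega_j$ has $q(0)=1$ by \eqref{eq:lagrange}. Any $n$ of them, at distinct points, have compact intersection. By Helly's theorem they all have a common element $q$. Thus $\sup_K\omega|q|\le\gamma^*\le B$ for every estimator. Together with the first paragraph, this shows that $q$ is a minimizer and that $e_n=\gamma^*$ is the smallest bias.
\end{proof}

\subsection{Discussion on the smallest bias}

In two cases the extremal polynomial is classical.

\smallskip
\textit{Case (a): $K=[1,\kappa]$ with $\kappa>1$, and $\omega=1$.} Here $S$ has finite but arbitrary dimension and the problem is well conditioned. The extremal polynomial is the rescaled Chebyshev polynomial, and the smallest bias is
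\[
\frac{2}{\varrho^{n}+\varrho^{-n}},\qquad \varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
The proof also shows that this is the limit, as $p\to\infty$, of the smallest bias in ordinary regression in $\mathbb R^p$ with $I\le\Gamma\le\kappa I$ and $|\beta|\le1$.

\smallskip
\textit{Case (b): $K=(0,1]$ and $\omega(t)=\sqrt t$.} The smallest bias is $1/(2n+1)$. It is attained by the polynomial \eqref{eq:q} below with $m=n$. No polynomial does better, by Bernstein's inequality for the derivative of $xq(x^2)$ at $0$.

\smallskip
In both cases $q(t)=\prod_{i\le n}(1-\eta_it)$ with $\eta_i>0$. Starting from $b_0=0$, one pass of the stochastic gradient recursion $b_i=b_{i-1}+\eta_i(y_i-\langle x_i,b_{i-1}\rangle)x_i$ has mean $\beta-q(\Gamma)\beta$. It therefore has exactly the smallest worst-case bias.

\begin{rem}
The absence of a bound on the rank is essential. If $\dim S\le n-2$, the curves span $S$ almost surely, and least squares on their span is unbiased with finite variance.
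\end{rem}

\section{The bias-variance trade off among all estimators}\label{sec:frontier}

We now work on $\mathcal C(r,s)$. Let $B_n(v)$ be the infimum of $B$ over all estimators with $V\le v$. In this section and in Appendix~\ref{app:prec}, the constants $c,C$ and those implied by $\asymp$ depend only on $r,s,\sigma$.

\begin{thm}\label{thm:frontier}
Let $r>1$, $s>0$, and let $V_k$ be as in \eqref{eq:Vk}. Uniformly in $n\ge1$, $k\in[1,\infty)$ and $D\neq\{0\}$,
\[
B_n(V_k)\ \asymp\
\begin{cases}
k^{-rs} & \text{if } 1\le k\le n,\\[2pt]
n^{-rs}\{\log(ek/n)\}^{-2s} & \text{if } n\le k\le ne^{n},\\[2pt]
n^{-(r+2)s} & \text{if } k\ge ne^{n}.
\end{cases}
\]
\end{thm}

The zero estimator has $B\le1$, so $B_n(v)\asymp1$ for $v\le V_1$, and every finite bound on the variance is covered. The first line says that no estimator improves the order of the trade off \eqref{eq:fpca}. By Remark~\ref{rem:known}, the other two lines are due entirely to $\Gamma$ being unknown. The last value is the bias of $n^{1+2/r}$ principal components, although the sample spans at most $n$ dimensions.

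\subsection{Lower bounds}

\textit{Any $k\ge1$.} This is the usual Cram\'er-Rao argument (compare \cite{Low,DS}). Let $d_0=d\wedge\lceil k\rceil$ and $\lambda=\min\{2^{-r},\sigma^2/4\}\,k^{-r}$. Let $\Gamma$ be $\lambda$ times the projection on a $d_0$-dimensional sub-space of $D$. Then $\beta$ ranges over the ball of radius $\lambda^s$ in this sub-space. Call $g(\beta)$ the projection of $\E[\widehat\beta]$ on it. Each coordinate has Fisher information $n\lambda/\sigma^2$, so $V\le V_k$ implies
\[
\dv g\le (V_kd_0n\lambda)^{1/2}/\sigma\le d_0/2 .
\]
By the divergence theorem, the mean of $\dv g$ on the ball is at least $d_0(1-B\lambda^{-s})$. Hence
\begin{equation}\label{eq:classical}
B_n(V_k)\ge \lambda^s/2\ge ck^{-rs}\qquad\text{for all }k\ge1 .
\end{equation}

\textit{The case $k\ge n$.} We apply Proposition~\ref{prop:info} with $1\le m\le n$ and
\[
d_0=\lceil(d\wedge n)/m\rceil,\quad M_j=1,\quad \delta=\tfrac14,\quad p=30n,\quad\Lambda=p^{-r},\quad t_j=\Lambda\frac{1+j^2}{1+m^2}.
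\]
The condition on $p$ holds, because $(m+2)d_0\le6n$ and $4(m+1)\le8n$. Moreover $\mathcal P_0\subset\mathcal C(r,s)$.

The product $\prod_{i\ne j}|i^2-j^2|$ equals $(m!)^2$ for $j=0$ and $(m-j)!(m+j)!/2$ for $j\ge1$. In both cases it is at least $(m!)^2/2$. Since $\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<4$,
\[
|w_j|=\prod_{i\ne j}\frac{1+i^2}{|i^2-j^2|}\le\frac8{1+j^2}.
\]
Choose $a_j=(1+j)^{-1-s}/(2\sum_{i\ge1}i^{-1-s})$, so that $a_*\ge1/2$. Then $|c_j|\le Ct_0^{-s}(1+j)^{-1-s}$, which is summable in $j$.

We may assume $B\le1$. Then $V\le V_k$ gives $n\Lambda(V+B^2)/d_0\le2m(k/n)^{r+1}$, and \eqref{eq:info} becomes
\[
1\le CBt_0^{-s}+\ind_{\{m<n\}}\,C\sqrt m\,2^{-m}(k/n)^{(r+1)/2}.
\]
For $m=n\wedge\lceil C'\log(ek/n)\rceil$ with $C'$ large enough, the last term is at most $1/2$. Thus $B\ge ct_0^s\ge cn^{-rs}m^{-2s}$, which is the required bound.

\begin{rem}
The same bounds hold if $\Gamma$ is required to be injective with $(2j)^{-r}\le\lambda_j\le j^{-r}$. Multiply $\lambda$ and $\Lambda$ by $2^{-r}$. On the orthogonal complement of the sub-space used above, add a fixed injective covariance with eigenvalues $(2j)^{-r}$. The added part of the curves acts only as an independent randomization.
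\end{rem}

\subsection{Estimators attaining the trade off}

Let $\ell=\lceil2s\rceil$, $s'=s/\ell\le1/2$ and $N=\lfloor n/(2\ell)\rfloor$. If $N<8$, then $n$ is bounded and the zero estimator suffices. Otherwise fix $\lambda\in[n^{-r},1]$ and an integer $m\ge0$ with $2m+1\le N/8$. Define $q(x)=\sum_{h\le m}q_hx^h$ by
\begin{equation}\label{eq:q}
q(\sin^2\vartheta)=\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}=\frac1{2m+1}\sum_{|h|\le m}\cos(2h\vartheta).
\end{equation}
On $[0,1]$ we have $|q|\le1$ and $\sqrt x\,|q(x)|\le(2m+1)^{-1}$. Also, $q$ is an average of Chebyshev polynomials in $1-2x$ of degree at most $m$. Their coefficients alternate in sign, and their values at $x=-1$ are at most $6^m$. Hence
\begin{equation}\label{eq:qprop}
q(0)=1,\qquad \sup_{[0,1]}x^{s'}|q(x)|\le(2m+1)^{-2s'},\qquad\sum_h|q_h|\le6^m .
\end{equation}

\textit{One stage.} A stage uses $2N$ observations. From the first $N$, compute
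\[
\widehat\Gamma=\frac1N\sum_{i\le N}x_i\otimes x_i,\qquad M=\widehat\Gamma+\lambda I,\qquad \beta_0=\frac1N M^{-1}\sum_{i\le N}y_ix_i .
\]
Put $z_i=M^{-1/2}x_i$ for $i\le 2N$, and let $\E_1$ denote expectation given the first $N$ curves. Under $\E_1$, the $z_i$ with $i>N$ have covariance $\Sigma=M^{-1/2}\Gamma M^{-1/2}$. By Lemma~\ref{lem:prec}, the variable $\Theta=\max\{1,\|\Sigma\|,\tr\Sigma/N\}$ satisfies
\begin{equation}\label{eq:Theta}
\E[\Theta^h]\le C_0^h,\qquad 0\le h\le N/8 .
\end{equation}
Let $U_0=I$, and let $U_h$ be the average of $(z_{i_1}\otimes z_{i_1})\cdots(z_{i_h}\otimes z_{i_h})$ over all ordered $h$-tuples of distinct indices in $\{N+1,..,2N\}$. Define $U_h^{(i)}$ in the same way without the index $i$. These operators are self-adjoint. With $L=18C_0$, set
\[
\widehat q=\sum_{h=0}^m\frac{q_h}{L^h}U_h,\qquad
\widehat p_i=\sum_{h=1}^m\frac{q_h}{L^h}U^{(i)}_{h-1},\qquad
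\widetilde\beta=\beta_0-\frac1N\sum_{i>N}(y_i-\langle x_i,\beta_0\rangle)M^{-1/2}\widehat p_iz_i .
\]
Since $N^{-1}\sum_{i>N}\widehat p_i(z_i\otimes z_i)=\widehat q-I$, we have $\beta-\widetilde\beta=\mathcal R\beta+\eta$, where
\[
\mathcal R=\lambda M^{-1/2}\,\widehat q\,M^{-1/2},\qquad
\eta=\frac1NM^{-1/2}\Big(\sum_{i>N}\epsilon_i\widehat p_iz_i-\widehat q\sum_{i\le N}\epsilon_iz_i\Big).
\]

\textit{The estimator.} Starting from zero, run $\ell$ stages on disjoint observations. Each stage is applied to the residuals of the current estimate, and its result is added to that estimate. The final estimate is projected on $D$. Before this projection, the error is
\begin{equation}\label{eq:error}
\mathcal R_\ell\cdots\mathcal R_1\beta+\sum_{l=1}^\ell\mathcal R_\ell\cdots\mathcal R_{l+1}\eta_l ,
\end{equation}
where the pairs $(\mathcal R_l,\eta_l)$ are i.i.d. Given all the curves, the $\eta_l$ are centered and independent.

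\smallskip
\textit{Bias.} Let $P=\sqrt\lambda\,M^{-1/2}$, which is a contraction. Then $\E_1[\mathcal R]=Pq(\Sigma/L)P$. Hansen's inequality \cite{Han} states that $P^*A^aP\le(P^*AP)^a$ for $A\ge0$, $\|P\|\le1$ and $0<a\le1$. It gives $P\Gamma^{2s'}P\le(\lambda\Sigma)^{2s'}$. We apply \eqref{eq:qprop} separately to the spectrum of $\Sigma$ below and above $L$, and obtain
\[
\|\E_1[\mathcal R]\Gamma^{s'}\|\le\lambda^{s'}\|q(\Sigma/L)\Sigma^{s'}\|
\le(L\lambda)^{s'}\big\{(2m+1)^{-2s'}+6^m(\Theta/L)^{m+1}\big\}.
\]
By \eqref{eq:Theta}, the second term in braces has mean at most $3^{-m}\le(2m+1)^{-2s'}$.

The construction of $\mathcal R$ is equivariant under orthogonal maps of $L^2(T)$. The law of the curves is invariant under sign changes in an eigenbasis of $\Gamma$. So $\E[\mathcal R]$ is diagonal in that basis, and it commutes with $\Gamma$. The mean of \eqref{eq:error} is therefore $(\E[\mathcal R]\Gamma^{s'})^\ell u$, and
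\begin{equation}\label{eq:biasup}
B\le C\lambda^s(m+1)^{-2s}.
\end{equation}

\textit{Variance.} Let $\widehat\Sigma=\widehat\Gamma M^{-1}$, which has norm at most one and rank at most $N$. Then
\begin{equation}\label{eq:coveta}
\E_1[\eta\otimes\eta]=\frac{\sigma^2}NM^{-1/2}\,\E_1\big[\widehat p_{2N}\Sigma\widehat p_{2N}+\widehat q\,\widehat\Sigma\,\widehat q\big]\,M^{-1/2}.
\end{equation}
We shall use that the projection on $D$ of a vector with covariance $A$ has variance at most $\min\{d\|A\|,\tr A\}$. Two choices of $(m,\lambda)$ are needed.

\smallskip
(1) Let $m=0$ and $\lambda=k^{-r}$, with $1\le k\le n$. Then $\widehat q=I$, $\widehat p_i=0$ and $\|\mathcal R\|\le1$. From $\widehat\Sigma\le I$ and $\widehat\Sigma\le\widehat\Gamma/\lambda$ we get $\E[\tr\widehat\Sigma]\le\sum_j\min\{1,\lambda_j/\lambda\}\le Ck$. By \eqref{eq:coveta}, the noise terms of \eqref{eq:error} contribute at most $CV_k$.

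For the first term, let $\mathcal R_0=\lambda(\Gamma+\lambda I)^{-1}$, so that $\mathcal R-\mathcal R_0=M^{-1}(\Gamma-\widehat\Gamma)\mathcal R_0$. For deterministic $f$,
\[
\E\|(\mathcal R-\mathcal R_0)f\|^2\le\frac{3\tr\Gamma\,\langle\Gamma\mathcal R_0f,\mathcal R_0f\rangle}{N\lambda^2}\le\frac{C\|f\|^2}{n\lambda}.
\]
Since $\mathcal R_\ell\cdots\mathcal R_1-\mathcal R_0^\ell=\sum_l\mathcal R_\ell\cdots\mathcal R_{l+1}(\mathcal R_l-\mathcal R_0)\mathcal R_0^{l-1}$, the first term has variance at most $C/(n\lambda)$. Thus $V\le C_1V_k$.

\smallskip
(2) Let $\lambda=n^{-r}$ and let $m$ be arbitrary. By Lemma~\ref{lem:U} and \eqref{eq:qprop}, both $\E_1[\widehat q^{\,2}]$ and $\E_1[\widehat p_i^{\,2}]$ have norm at most $(96\Theta)^{2m}$. From \eqref{eq:Theta} and \eqref{eq:coveta},
\[
\|\E[\mathcal R^2]\|\le C^{m+1},\qquad
\|\E[\eta\otimes\eta]\|\le\frac{C^{m+1}}{n\lambda},\qquad
\tr\E[\eta\otimes\eta]\le\frac{C^{m+1}}{\lambda}.
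\]
For $A\ge0$, the map $A\mapsto\E[\mathcal RA\mathcal R]$ increases the norm and the trace by a factor of at most $\|\E[\mathcal R^2]\|$. Since $\|\beta\|\le1\le V_n$, \eqref{eq:error} gives $V\le C_1^{m+1}V_n$, after enlarging $C_1\ge2$ if necessary.

\smallskip
\textit{Choice of the parameters.} Note that $V_k/V_{k'}\ge k/k'$ for $k\ge k'$. For $k\le n$, use (1) with $k/C_1$ in place of $k$, or the zero estimator if $k<C_1$. For $k>n$, use (2) with the largest $m$ such that $C_1^{m+1}\le k/n$ and $2m+1\le N/8$, so that $m+1\asymp n\wedge\log(ek/n)$. If there is no such $m$, then $k<C_1n$ and the estimator for $k=n$ suffices. In each case $V\le V_k$, and \eqref{eq:biasup} gives the stated bias. This completes the proof of Theorem~\ref{thm:frontier}.\qed

\subsection{Averaging over independent samples}

Suppose that $J$ sites hold independent samples of size $n$ from the same model. Each site applies the same estimator, and the $J$ results are averaged. Let $R_{n,J}$ be the worst-case mean square error of the average on $\mathcal C(r,s)$, minimized over all local estimators.

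\begin{cor}\label{cor:avg}
Let $\alpha=2rs+r+1$ if $D=L^2(T)$, and $\alpha=2rs+r$ if $d=1$. Put $J_0=n^{\alpha-1}$. Uniformly in $n,J\ge1$,
\[
R_{n,J}\ \asymp\
\begin{cases}
(nJ)^{-2rs/\alpha} & \text{if } J\le J_0,\\[2pt]
n^{-2rs}\,\{n\wedge\log(eJ/J_0)\}^{-4s} & \text{if } J\ge J_0 .
\end{cases}
\]
In particular, averaging can attain the minimax rate of the pooled sample if and only if $J=O(J_0)$.
\end{cor}

\begin{proof}
Averaging preserves the bias and divides the variance by $J$. The supremum of a sum of two non-negative terms is at least half the sum of their suprema. Hence $R_{n,J}\asymp\inf_v\{B_n(v)^2+v/J\}$. Values $v\le V_1$ give at least a constant, and $V_k=k^{\alpha-2rs}/n$.

If $J\le J_0$, the choice $k=(nJ)^{1/\alpha}\le n$ gives the upper bound, and \eqref{eq:classical} gives the lower bound.

If $x=J/J_0\ge1$, write $z=(k/n)^{\alpha-2rs}$, so that $V_k/J=n^{-2rs}z/x$. The choice $z=\sqrt x$ gives the upper bound. The lower bound comes from the variance term when $z\ge x$, and from Theorem~\ref{thm:frontier} when $z\le x$.

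The pooled minimax risk is $R_{nJ,1}\asymp(nJ)^{-2rs/\alpha}=n^{-2rs}x^{-2rs/\alpha}$, which proves the last assertion.
\end{proof}

\appendix

\section{Unbiased estimation of an adjugate matrix}\label{app:adj}

\begin{lem}\label{lem:adj}
There are polynomial maps $\Psi_h(z_0,z_1,..,z_{16n})\in\mathbb R^n$, $h=0,..,n-1$, of vectors $z_c\in\mathbb R^n$, with the following properties.
\begin{itemize}
\item[(i)] If the $z_c$ are independent, $\E[z_0]=x$, and $\E[z_cz_c^T]=I+Q$ for $c\ge1$, then $\sum_h\zeta^h\E[\Psi_h]=\adj(I+\zeta Q)x$ for all $\zeta$.
\item[(ii)] If the $z_c$ are independent and standard normal, then $\E|\Psi_h|^2\le4^{1-h}n$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $l\le n$. Let $\mathcal I\subset\{1,..,n\}\setminus\{l\}$ and $\mathcal J\subset\{1,..,16n\}$ both have $h$ elements. For $h+1$ vectors of $\mathbb R^n$, write $\det_{l,\mathcal I}$ for the determinant of their rows $l,\mathcal I$, in this order. With $e_i$ the canonical basis, put
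\[
\Delta_{\mathcal I,\mathcal J}=\sum_{\pi}\det\nolimits_{l,\mathcal I}\Big[z_0,\ \big((z_{\pi(i)}z_{\pi(i)}^T-I)e_i\big)_{i\in\mathcal I}\Big],\qquad
(\Psi_h)_l=\frac1{h!\binom{16n}h}\sum_{\mathcal I,\mathcal J}\Delta_{\mathcal I,\mathcal J},
\]
where $\pi$ runs over the bijections from $\mathcal I$ to $\mathcal J$.

The columns of each determinant are independent, so $\E[(\Psi_h)_l]=\sum_{\mathcal I}\det_{l,\mathcal I}[x,(Qe_i)_{i\in\mathcal I}]$. By Cramer's rule, $(\adj(I+\zeta Q)x)_l$ is the determinant of $I+\zeta Q$ with column $l$ replaced by $x$. Expanding it in powers of $\zeta$ gives (i).

For (ii), expand $\Delta_{\mathcal I,\mathcal J}$ in products of Hermite polynomials of the entries of the $z_c$. Every term has degree two in each vector indexed by $\mathcal J$ and in each row of $\mathcal I$. It has degree one in $z_0$ and in row $l$, and degree zero elsewhere. Hence distinct pairs $(\mathcal I,\mathcal J)$ give orthogonal variables.

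If the terms $-I$ are omitted, $\Delta_{\mathcal I,\mathcal J}$ becomes
\[
\det\nolimits_{l,\mathcal I}[z_0,(z_c)_{c\in\mathcal J}]\ \det\nolimits_{\mathcal I}[(z_c)_{c\in\mathcal J}] .
\]
Restoring them amounts to centering in each $z_c$, $c\in\mathcal J$, which is an orthogonal projection. The square of a standard normal determinant of order $h$ is distributed as a product of independent $\chi^2_1,..,\chi^2_h$ variables. Its fourth moment is therefore $h!(h+2)!/2$. By the Cauchy-Schwarz inequality,
\[
\E[\Delta_{\mathcal I,\mathcal J}^2]\le\tfrac12(h!)^2(h+2)^3\le(h!)^24^{h+1}.
\]
Consequently $\E[(\Psi_h)_l^2]\le4^{h+1}\binom{n-1}h/\binom{16n}h\le4^{1-h}$.
\end{proof}

\section{Second moment of the chain U-statistics}\label{app:U}

\begin{lem}\label{lem:U}
Let $z_1,..,z_N$ be i.i.d.\ centered Gaussian with covariance $\Sigma$, where $\|\Sigma\|\le\Theta$ and $\tr\Sigma\le N\Theta$. For $h\le N/2$, let $U_h$ be the average of $(z_{i_1}\otimes z_{i_1})\cdots(z_{i_h}\otimes z_{i_h})$ over ordered $h$-tuples of distinct indices. Then $\E\|U_hf\|^2\le(8\Theta)^{2h}\|f\|^2$ for every $f$.
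\end{lem}

\begin{proof}
By scaling, assume $\Theta=\|f\|=1$. There are at least $(N/2)^h$ tuples. Expand $\|U_hf\|^2$ over pairs of tuples and apply Wick's formula. We call \emph{legs} the two copies of $z_i$ in a factor $z_i\otimes z_i$.

If an index occurs in one tuple only, its two legs are paired. If it occurs in both, its legs are paired either inside each factor, or across the two factors in one of two ways. Each complete pairing contributes one term $\langle f,\Sigma^af\rangle\le1$, multiplied by a term $\tr\Sigma^{a'}\le N$ for each closed loop.

Suppose that $c$ common indices are paired across and $b$ are paired inside. The values of all the indices can be chosen in at most $N^{2h-b-c}$ ways. The positions of the $b$ indices can be chosen and matched in at most $\binom hbh^b$ ways. The two sets of positions of the $c$ indices can be chosen in $\binom hc^2$ ways. It remains to sum $N^{\#\text{loops}}$ over the $2^cc!$ ways of connecting these two sets. If $c=0$ there are no loops.

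For $c\ge1$, consider the $2c$ legs in the first tuple that are paired across. Join the facing legs of consecutive factors, and close the chain by joining its two end legs. This gives a perfect matching $\pi_0$. The same construction in the second tuple, carried over by the connection, gives a matching $\pi$ of the same legs.

At most one loop passes through the inner product between the two chains. The others are cycles of $\pi_0\cup\pi$ that avoid the closing edges, while at least one cycle contains a closing edge. So the number of loops is at most the number of cycles. A connection is determined by $\pi$ and by the leg at which the second chain starts, so each $\pi$ arises at most $2c\le2^c$ times. Finally,
\[
\sum_\pi N^{\#\text{cycles of }\pi_0\cup\pi}=N(N+2)\cdots(N+2c-2)\le(2N)^c ,
\]
where the sum is over all perfect matchings. This identity follows by induction: a given leg either closes a cycle with its $\pi_0$-partner, or is joined to one of the other $2c-2$ legs. Collecting the bounds,
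\[
\E\|U_hf\|^2\le4^h\sum_b\binom hb\Big(\frac hN\Big)^b\sum_c\binom hc^24^c\le4^h(3/2)^h9^h\le8^{2h}.\qedhere
\]
\end{proof}

\section{Moments of the preconditioned covariance}\label{app:prec}

\begin{lem}\label{lem:prec}
Let $\lambda_j\le j^{-r}$, $\lambda\ge n^{-r}$ and $N=\lfloor n/(2\ell)\rfloor\ge8$. Then \eqref{eq:Theta} holds with a constant $C_0\geq1$ that depends only on $r$ and $s$.
\end{lem}

\begin{proof}
Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ contains the first $\lfloor N/2\rfloor$ eigenvalues. Then $\|\Gamma''\|\le C\lambda$ and $\tr\Gamma''\le CN\lambda$. The operator $\mathcal Xf=(\langle x_i,f\rangle)_{i\le N}$ can be written as $Z(\Gamma')^{1/2}+\mathcal X''$. Here $Z$ is a standard normal $N\times\lfloor N/2\rfloor$ matrix, and $\mathcal X''$ is independent of $Z$, with rows of covariance $\Gamma''$. Let $\varsigma$ be the smallest singular value of $Z$. For every $f$,
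\[
\varsigma\,\|(\Gamma')^{1/2}f\|\le|\mathcal Xf|+\|\mathcal X''\|\,\|f\|\le\big(N+\|\mathcal X''\|^2/\lambda\big)^{1/2}\langle Mf,f\rangle^{1/2}.
\]
Since $\Gamma'$ has rank at most $N$ and $M\ge\lambda I$, it follows that
\[
\Theta\le C+\frac N{\varsigma^2}\Big(1+\frac{\|\mathcal X''\|^2}{N\lambda}\Big).
\]
We use three standard facts on Gaussian matrices (see \cite[Propositions 10.1, 10.3 and 10.4]{HMT}). The first two extend to infinitely many columns by monotone convergence:
\begin{align*}
&\E\|\mathcal X''\|\le(N\|\Gamma''\|)^{1/2}+(\tr\Gamma'')^{1/2},\\
&\bm P\big(\|\mathcal X''\|>\E\|\mathcal X''\|+t\|\Gamma''\|^{1/2}\big)\le e^{-t^2/2},\qquad t\ge0,\\
&\bm P\big(\sqrt N/\varsigma\ge2et\big)\le t^{-N/2},\qquad t\ge1 .
\end{align*}
They show that $N/\varsigma^2$ and $\|\mathcal X''\|^2/(N\lambda)$ have bounded norms in $L^{N/8}$. These two variables are independent, so the same is true of $\Theta$.
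\end{proof}

\end{document}
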